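# ENERGY VALUES NEARLY MATCH ADAPTIVE LINEAR MEASUREMENTS IN GAUSSIAN PROCESS BOLTZMANN SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based samplers learn a Boltzmann distribution from a few evaluations of an expensive energy. We ask how much is lost by observing the energy only at points. Our benchmark is the best adaptive policy that may request any $n$ linear measurements, including derivatives, integrals and outputs of correlated models. For every correctly specified, continuous Gaussian process prior on a compact domain and every temperature, exact energy values match its expected reverse KL error up to a factor $1+\theta$ and an additive $\varepsilon$. The expected number of values is $n$ times a polynomial in $1/\theta$, a metric entropy of the prior, and logarithms of $n$, $1/\varepsilon$ and the inverse temperature. For a fixed RBF or Matérn kernel, $O(n\log^5 n)$ values suffice when $1/\varepsilon$ and the inverse temperature are polynomial in $n$. We also prove an additive guarantee for noisy values and extend both results to Bayesian optimization. A lower bound shows that an overhead nearly linear in the entropy can be necessary. The results concern query counts, and we do not bound computation.

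## 1 INTRODUCTION

Many scientific computations require samples from

$$p_\eta(dx)\propto \exp\big(-\eta E(x)\big)\,\mu(dx),$$

where each evaluation of $E$ is costly. Anonymous (2027) proposes to model the energy with a Gaussian process (GP) and to choose evaluations by their effect on the reverse KL error of the learned sampler. That work derives the optimal choice of a single query. It also bounds the regret of several Gibbs policies through the maximum information gain, with final-policy constants that can grow exponentially in $\eta$.

These results leave open how informative energy evaluations can be in total. One value mixes the features of the energy that matter for the target with many that do not. A learner could hope to do far better by requesting exactly the feature it needs, such as the average energy of a basin, a spectral coefficient, or one term of the energy. It could then choose its next request from the answer. This gives a lower bound on the error of every method that uses energy values, including MCMC and neural samplers. We show that energy values nearly attain it.

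For $L^2$ approximation, the corresponding statement is a central result of information-based complexity. Its proofs fix a good subspace in advance and recover the relevant coefficients by least squares. Boltzmann sampling has no such fixed subspace, because the important regions depend on the unknown energy. Recovering the answers one at a time also fails. A requested measurement may be impossible to estimate from few values, and a small error may send the policy down a different branch.

We instead run the linear policy on a *virtual* energy that is coupled to the real one. The two energies may disagree on the requested measurements. We only need their posterior means to agree, on average, at the states that the policy finally selects.

**Contributions.** All results assume a correctly specified GP prior with variance at most one, and count value queries in expectation.

- We convert any adaptive policy with $n$ linear measurements into a policy with $N$ noisy values. On a finite domain with noise variance at most one, the reverse KL error increases by $O\big(\eta\log|\mathcal X|\sqrt{n\log N/N}\big)$.
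- With exact values, we match the best linear policy up to a factor $1+\theta$ and an arbitrarily small additive term. The query overhead is polynomial in $1/\theta$, the metric entropy and logarithmic terms.
- We construct priors on $2^D$ states for which $D$ linear measurements require $\Omega(D^2/\log D)$ exact values to match. The dependence on entropy therefore cannot be removed.

## 2 RELATED WORK

The power of function values has mostly been studied for linear problems. For $L^2$ approximation, values attain the convergence rates of arbitrary linear measurements under Gaussian measures, up to lower-order factors (Hickernell et al., 2008). The same holds in the worst case over suitable Hilbert spaces (Krieg & Ullrich, 2021; Dolbeault et al., 2023). Randomly pivoted Cholesky gives a related guarantee for trace error (Chen et al., 2022), and Krieg & Ullrich (2026) survey the area. Adaptation gives essentially no benefit in these settings. It matters greatly for optimization: the minimum of Brownian motion can be approximated only at rate $n^{-1/2}$ from nonadaptive values, but faster than any polynomial from adaptive ones (Ritter, 1990; Calvin et al., 2017). To our knowledge, no earlier result compares values with adaptive linear measurements for sampling or optimization under a general Gaussian prior.

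For Gibbs targets, Holzmüller & Bach (2025) study worst-case rates over smoothness classes. Pedramfar & Ravanbakhsh (2026) and Anonymous (2027) bound sampling regret through confidence widths. Qing et al. (2026) bound Boltzmann-weighted prediction error, with constants exponential in the inverse temperature. These are absolute error bounds. Ours compare with the best achievable error for the given prior.

Our proofs use several existing ideas. Working with the posterior law of a target action follows Russo & Van Roy (2022), and bounding selection bias by information follows Russo & Zou (2016). Our query rule is a one-sided determinant version of barrier sparsification and online row sampling (Batson et al., 2012; Cohen et al., 2016). Log-determinant potentials and Gaussian mixtures of martingales are standard in bandit theory (Abbasi-Yadkori et al., 2011). The lower bound uses a branching random walk, whose search complexity with access to internal nodes was studied by Addario-Berry & Maillard (2020).

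## 3 METHOD

**Setup and objective.** Let $\mathcal X$ be a compact metric space with reference probability measure $\mu$. The reward $f=-E$ is a GP with continuous paths, known mean $m$ and known kernel $k$ satisfying $k(x,x)\le1$. Write $v=f-m$ and

$$F(g)=\log\int e^{\eta g}\,d\mu,\qquad S_\eta(g)(dx)=e^{\eta g(x)-F(g)}\mu(dx),\qquad p_\eta=S_\eta(f).$$

A policy collects data adaptively and returns a distribution $q$. Its risk is

$$\mathbb E\,D_{\rm KL}(q\|p_\eta)=\mathbb EF(f)-\eta\,\mathbb E\langle q,f\rangle+\mathbb E\,D_{\rm KL}(q\|\mu),\tag{1}$$

where $\langle q,f\rangle=\int f\,dq$. If $m'$ is the final posterior mean, the best output is $S_\eta(m')$, and its risk is $\mathbb EF(f)-\mathbb EF(m')$ (Anonymous, 2027, Lemma 1).

**Two kinds of information.** A *value policy* observes $f(x)$ at chosen points, with independent $\mathcal N(0,\lambda)$ noise. Let $J^{\rm val}_\lambda(N)$ be the infimum of (1) over value policies with at most $N$ queries in expectation.

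A *linear policy* adaptively selects $n$ scalars from any family that is jointly Gaussian with $f$. These may be linear functionals of $f$ or Gaussian side information, with or without noise. Let $J^{\rm lin}(n)$ be the infimum of (1) over all such families and policies. Every policy that evaluates the energy $n$ times has risk at least $J^{\rm lin}(n)$.

**Metric entropy.** Let $M(\rho)$ be the least number of cells in a measurable partition of $\mathcal X$, with a representative $\bar x$ for the cell of each $x$, such that

$$\mathbb E\sup_x|v(x)-v(\bar x)|\le\rho.$$

On a finite domain, $M(0)\le|\mathcal X|$. For a Hölder-continuous kernel on $[0,1]^d$, Dudley's entropy bound gives $\log M(\rho)=O(\log(2/\rho))$ for $\rho\le1$, with a constant depending on the kernel and $d$. This includes all RBF and Matérn kernels.

### 3.1 SIMULATING A LINEAR POLICY

The simulation tracks the conditional probability that the linear policy will output each state. It queries the energy just often enough for its posterior precision to dominate the second-moment matrix of these likely outputs. Each real observation is converted to a standardized prediction error, which also drives the virtual experiment. Linear measurements are answered by drawing from the virtual posterior, at no oracle cost.

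**Theorem 1 (Noisy values).** *For all $\eta>0$, $\lambda\ge0$, $n,N\ge1$ and $\rho\ge0$ with $M(\rho)<\infty$,*

$$\frac{J^{\rm val}_\lambda(N)}{\eta}\le\frac{J^{\rm lin}(n)}{\eta}+6\big(1+\log M(\rho)\big)\sqrt{\frac{\max\{1,\lambda\}\,n\log(e(N+1))}{N}}+4\rho.$$

Exact values are themselves linear measurements. The theorem therefore also transfers any policy designed for an exact oracle to a noisy one, without any stability assumption on that policy.

### 3.2 EXACT VALUES

With an exact oracle, we can observe energy differences at a precision proportional to their current uncertainty. The simulation error then becomes a small fraction of the current risk. Repeating the simulation gives our main result.

**Theorem 2 (Exact values).** *Let $\eta>0$, $n\ge1$ and $\theta,\varepsilon\in(0,1]$. Put*

$$M=M\Big(\frac{\varepsilon}{12\eta}\Big),\qquad \ell=\log\frac{24(1+\eta)^2M^2}{\varepsilon}.$$

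*There is an absolute constant $C$ such that*

$$J^{\rm val}_0(N)\le(1+\theta)J^{\rm lin}(n)+\varepsilon\qquad\text{whenever}\qquad N\ge C\,n\,\ell^3(\ell+\theta^{-2})\log\frac{n\ell}{\theta}.$$

**Corollary 1 (Fixed kernels).** *Fix $a>0$ and a Hölder-continuous kernel on $[0,1]^d$. There is a constant $C'$ such that, for all $n\ge3$, $\eta\le n^a$, $m$ and $\mu$,*

$$J_0^{\rm val}(C'n\log^5n)\le\Big(1+\frac1{\sqrt{\log n}}\Big)J^{\rm lin}(n)+n^{-a}.$$

Thus values and adaptive linear measurements have the same polynomial convergence exponent for these kernels, even when the temperature decreases polynomially with the budget.

For optimization, define $R^{\rm val}_\lambda$ and $R^{\rm lin}$ by replacing (1) with the simple regret $\mathbb E[\max f-f(\hat x)]$ of an output point $\hat x$.

**Corollary 2 (Bayesian optimization).** *Theorem 1 holds with $R$ in place of $J/\eta$. Theorem 2 holds with $R$ in place of $J$ and $\ell=\log(3M(\varepsilon/12)/\varepsilon)$.*

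## 4 A LOWER BOUND

The comparisons for $L^2$ approximation involve no metric entropy. For sampling, such a factor is necessary.

**Theorem 3 (Entropy is necessary).** *There is a constant $c>0$ with the following property. For every sufficiently large power of two $D$, there is a centered, unit-variance Gaussian prior on $2^D$ states such that, for uniform $\mu$ and every $\eta\ge30\sqrt D$,*

$$J^{\rm lin}(D)\le\eta\sqrt D,\qquad J^{\rm val}_0\Big(\frac{cD^2}{\log D}\Big)\ge J^{\rm lin}(D)+\frac{\eta\sqrt D}{4}.$$

At these parameters, the additive term of Theorem 1 is $O(\sqrt D\log D)$, so it is tight up to a factor $\log D$. For $\theta<1/4$, the overhead $N/n$ in Theorem 2 must be at least of order $\log|\mathcal X|/\log\log|\mathcal X|$ on these priors.

## 5 DISCUSSION

**Cost trade-off.** For a fixed Hölder-continuous kernel, in the regime of Corollary 1, one scalar from any Gaussian source is worth at most polylogarithmically many exact energy values. A large benefit from forces or lower-fidelity models must therefore come from their lower price per scalar. In the other direction, query bounds can now be proved by designing a policy with convenient measurements and then applying Theorem 2.

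**Limitations.** The guarantees average over a known prior and do not cover refitted hyperparameters. The simulation needs conditional output probabilities of the linear policy, and we do not claim that it is computationally efficient. In particular, the results give no guarantee for the OneStep acquisition of Anonymous (2027). The lower bound is proved at $n=\log_2|\mathcal X|$, and the optimal power of $\ell$ in Theorem 2 remains open.

## A SIMULATION THEORY

We first reduce to finitely many states and construct the simulation. We then make its error relative to the current risk, and finish with the lower bound.

**Model and common notation.** Given a partition attaining $M=M(\rho)$, let $\bar f(x)=m(x)+v(\bar x)$. The functional $F$ is $\eta$-Lipschitz in the uniform norm, and conditional expectation does not increase the expected uniform norm. Hence, for any way of collecting data,

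$$\big|\text{optimal risk for }f-\text{optimal risk for }\bar f\big|\le2\eta\rho.\tag{A.1}$$

The problem for $\bar f$ is a problem on $M$ states with reference weights proportional to $\int_{\rm cell}e^{\eta m}d\mu$. Its values are obtained by querying the representatives. From now on, therefore,

$$|\mathcal X|=M,\qquad f(x)=m(x)+\varphi(x)^\top g,\qquad g\sim\mathcal N(0,I),$$

where the vectors $\varphi(x)$ span the finite-dimensional space containing $g$.

By fixing its random seed, we may assume that a linear policy is deterministic. Gaussian conditioning puts it in *innovation form*. Its standardized prediction errors $Z_1,\dots,Z_n$ are independent standard Gaussians. After $t$ measurements, the posterior of $g$ is $\mathcal N(w_t,\Gamma_t)$, where

$$w_t=\sum_{i\le t}Z_ie_i,\qquad \Gamma_t=I-\sum_{i\le t}e_ie_i^\top\succeq0,\tag{A.2}$$

and $e_i$ is a function of $Z_1,\dots,Z_{i-1}$. A measurement with a known answer has $e_i=0$ and a dummy $Z_i$.

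Conversely, every sequence of this form is realized by the measurements

$$Z_t=e_t^\top\Gamma_{t-1}^{+}(g-w_{t-1})+\mathcal N\big(0,\,1-e_t^\top\Gamma_{t-1}^{+}e_t\big),\tag{A.3}$$

with fresh noise, where $+$ denotes the pseudoinverse. Indeed, given the past, this variable is standard Gaussian and has covariance $e_t$ with $g$.

For a random variable $Q\in[0,1]$, write $\operatorname{Ent}(Q)=\mathbb E[Q\log(Q/\mathbb EQ)]$. We use the entropy inequality

$$\mathbb E[QY]\le\operatorname{Ent}(Q)+\mathbb EQ\cdot\log\mathbb Ee^Y.\tag{A.4}$$

### A.1 Choosing the queries

The query rule maintains two matrices, starting from $A=I$ and $C=0$. It receives a sequence of vectors $u$ with $|u|\le1$ and weights $w\in(0,1/4]$. On each arrival, it *selects* $u$ if $u^\top(A-C)^{-1}u>2$, and in that case adds $uu^\top$ to $A$. It then adds $wuu^\top$ to $C$. Larger weights are presented in pieces.

**Lemma 1 (Online covering).** *The rule maintains $C\prec A$. After receiving total weight $W$, it has made at most $7W$ selections.*

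*Proof.* A selection multiplies $\det(A-C)$ by more than $3$ and leaves $u^\top(A-C)^{-1}u<1$. This quadratic form is therefore at most $2$ whenever $C$ is updated. The update preserves positive definiteness and multiplies the determinant by at least $1-2w\ge16^{-w}$.

Since $A\succeq I$, each selection multiplies $\det A$ by at most $2$. After $T$ selections,

$$3^T16^{-W}\le\det(A-C)\le\det A\le2^T.$$

Thus $T\le W\log16/\log(3/2)\le7W$. □

### A.2 The virtual experiment

Let $\Omega$ be a finite set of labels. Each label has a vector $u_\omega$ with $|u_\omega|\le1$, a scale $d_\omega>0$ and a weight $b_\omega>0$. A *probe* of $\omega$ returns $u_\omega^\top g$ plus fresh $\mathcal N(0,1)$ noise. The *payoff* of a random vector $q\ge0$ with $\sum_\omega q_\omega\le1$ is

$$\mathcal P(q)=\mathbb E\sum_\omega q_\omega d_\omega u_\omega^\top g.$$

**Proposition 1 (Simulation).** *Let a linear policy with $n$ measurements output such a vector $q$. Put $\bar q=\mathbb Eq$, and let*

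$$N\ge14\sum_\omega b_\omega\bar q_\omega\log\frac e{\bar q_\omega},\qquad \mathcal E=\sum_\omega\frac{d_\omega^2}{b_\omega}\operatorname{Ent}(q_\omega).$$

*For every $\iota>0$, some policy using at most $N$ probes in expectation outputs a vector $q'$ with the same law as $q$, and*

$$\mathcal P(q')\ge\mathcal P(q)-\sqrt{2\,\mathcal E\,n\log(e(N+1))}-\iota.$$

*Proof.* Discard labels with $\bar q_\omega=0$.

*Step 1: reveal the measurements slowly.* Fix $\alpha\in(0,1)$ and an integer $\nu$. Replace each $e_i$ in (A.2) by $\nu$ consecutive copies of $\alpha e_i/\sqrt\nu$. Give the original policy $\nu^{-1/2}$ times the sum of the corresponding innovations as its $Z_i$. This *split policy* has the same output law and has payoff $\alpha\mathcal P(q)$.

Let $\mathcal F_t$ be generated by its first $t$ innovations, and let $\Gamma_t$ now denote its posterior covariance. Then $\Gamma_t\succ0$, and $L_t=\Gamma_t^{-1}-I$ is positive semidefinite with rank at most $n$. Its $t$-th measurement, realized by (A.3), adds the matrix $L_t-L_{t-1}$, of rank at most one, to the precision of $g$.

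Define, coordinatewise,

$$q_t=\mathbb E[q\mid\mathcal F_t],\qquad q_t^*=\max_{i\le t}q_i.$$

Call time $t\ge1$ *good* if $q_t\le2q^*_{t-1}$. We claim that

$$\mathbb P(\text{some time is not good})\to0\qquad\text{as }\nu\to\infty.\tag{A.5}$$

To see this, realize $Z_1,\dots,Z_n$ as the unit increments of a Brownian motion on $[0,n]$, and the split innovations as its rescaled increments of length $1/\nu$. Then $q_t$ is the value at time $t/\nu$ of one bounded Brownian martingale. That martingale has uniformly continuous paths. Since $q_t^*\ge\bar q>0$ and $\Omega$ is finite, (A.5) follows.

*Step 2: insert probes.* The virtual experiment runs the split policy on a standard Gaussian vector $\hat g$. At time $0$, and after each measurement, it presents weights to the rule of Lemma 1 so that label $\omega$ has received total weight $2b_\omega q^*_{t,\omega}$. Every selected label is probed, also on $\hat g$. The split policy ignores the answers to these probes.

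Doob's inequality gives $\mathbb P(\max_tq_{t,\omega}\ge y)\le\bar q_\omega/y$. Integrating over $y\in[0,1]$ yields $\mathbb E\max_tq_{t,\omega}\le\bar q_\omega\log(e/\bar q_\omega)$. By Lemma 1, the number $T$ of probes is bounded and satisfies $\mathbb ET\le N$.

Index all steps, both measurements and probes, by $s$. Before a step, the posterior precision of $\hat g$ given the full virtual history is $A+L$. Here $A$ is the matrix in Lemma 1, before any update for that step, and $L$ is the current $L_t$. Let $\zeta_s$ be the standardized prediction error given this full history. The final posterior mean is

$$\hat h=\sum_s\zeta_s\hat a_s,$$

where step $s$ reduces the covariance by $\hat a_s\hat a_s^\top$. For a probe of $u$,

$$\hat a_s=\frac{(A+L)^{-1}u}{\sqrt{1+u^\top(A+L)^{-1}u}}.$$

*Step 3: couple the real policy.* The sequence $(\zeta_s)$ determines the virtual history. The real policy generates this sequence as follows. At a measurement step, it draws a fresh standard Gaussian. At a probe step, it makes the same probe on the real vector $g$ and uses its own standardized prediction error.

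In both cases, $\zeta_s$ is standard Gaussian given the past. The generated history therefore has exactly the law of the virtual history. The real policy returns the resulting output as $q'$. Its posterior mean of $g$ is $h=\sum_s\zeta_sa_s$, where

$$a_s=\frac{A^{-1}u}{\sqrt{1+u^\top A^{-1}u}}\ \text{ at a probe},\qquad a_s=0\ \text{ at a measurement}.$$

Put $\delta_s=\hat a_s-a_s$. Conditioning each payoff on its history gives

$$\alpha\mathcal P(q)-\mathcal P(q')=\mathbb E\sum_\omega q_\omega d_\omega\sum_s\zeta_s\,u_\omega^\top\delta_s.\tag{A.6}$$

We evaluate the right-hand side in the virtual experiment.

*Step 4: bound the disagreement along each path.* Let $A_s$ be the value of $A$ before step $s$. We show that

$$\sum_s\delta_s^\top A_s\delta_s\le n+n\log(1+T).\tag{A.7}$$

For a probe, set $X=1+u^\top A^{-1}u$, $Y=1+u^\top(A+L)^{-1}u$ and $\gamma_s=\log(X/Y)\ge0$. Then

$$a_s^\top Aa_s=1-\frac1X,\qquad \hat a_s^\top(A+L)\hat a_s=1-\frac1Y,\qquad a_s^\top A\hat a_s=\frac{Y-1}{\sqrt{XY}}.$$

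Consequently,

$$\delta_s^\top A\delta_s+\hat a_s^\top L\hat a_s=2-2\sqrt{Y/X}-\big(X^{-1/2}-Y^{-1/2}\big)^2\le\gamma_s.\tag{A.8}$$

Consider the potential

$$\Phi_1=\operatorname{tr}\big(L(A+L)^{-1}\big)=\operatorname{tr}\big(I-A(A+L)^{-1}\big).$$

It starts at zero and never exceeds $\operatorname{rank}L\le n$. A measurement leaves $A$ fixed, so it increases $\Phi_1$ by $\hat a_s^\top A\hat a_s=\delta_s^\top A\delta_s$. A probe leaves $L$ fixed, so it decreases $\Phi_1$ by $\hat a_s^\top L\hat a_s$. Together with (A.8), this gives

$$\sum_s\delta_s^\top A_s\delta_s\le n+\sum_{\rm probes}\gamma_s.$$

Next consider

$$\Phi_2=\log\det A+\log\det(I+L)-\log\det(A+L).$$

It starts at zero, and a probe increases it by $\gamma_s$. A measurement adds some $ll^\top$ to $L$ and changes $\Phi_2$ by

$$\log\frac{1+l^\top(I+L)^{-1}l}{1+l^\top(A+L)^{-1}l}\ge0.$$

At the end, $A\preceq(1+T)I$ and $\operatorname{rank}L\le n$. Hence

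$$\sum_{\rm probes}\gamma_s\le\Phi_2\le\log\det(I+L)-\log\det\Big(I+\frac L{1+T}\Big)\le n\log(1+T).$$

This proves (A.7).

*Step 5: bound the disagreement at the output.* Put

$$V_\omega=\sum_s(u_\omega^\top\delta_s)^2,\qquad \mathcal D=\mathbb E\sum_\omega b_\omega q_\omega V_\omega.$$

Let group $t$ consist of the probes that follow measurement $t$, together with measurement $t+1$ if there is one. Gaussian covariances do not depend on observed answers, and all steps in this group were chosen from $\mathcal F_t$. Thus their vectors $\delta_s$ are $\mathcal F_t$-measurable. We may replace $q$ by $q_t$ in their contribution to $\mathcal D$, also after restricting to the event that $t$ is good.

If $t$ is good, Lemma 1 gives, for every step $s$ in group $t$,

$$\sum_\omega b_\omega q_{t,\omega}u_\omega u_\omega^\top\preceq\sum_\omega2b_\omega q^*_{t-1,\omega}u_\omega u_\omega^\top\preceq A_s.$$

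In group $0$, the probes have $\delta_s=0$ because $L=0$. The first measurement is covered by the weights presented at time $0$.

For times that are not good, note that $\sum_sa_sa_s^\top\preceq I$ and $\sum_s\hat a_s\hat a_s^\top\preceq I$, so $V_\omega\le4$ on every path. Combining these facts with (A.5), (A.7) and Jensen's inequality yields

$$\mathcal D\le n\log(e(N+1))+o(1)\qquad\text{as }\nu\to\infty.\tag{A.9}$$

*Step 6: bound the payoff.* For $\beta>0$, the variable $\exp\big(\beta\sum_s\zeta_su_\omega^\top\delta_s-\beta^2V_\omega/2\big)$ has mean one. By (A.4),

$$\mathbb E\Big[q_\omega\sum_s\zeta_su_\omega^\top\delta_s\Big]\le\frac{\operatorname{Ent}(q_\omega)}\beta+\frac\beta2\,\mathbb E[q_\omega V_\omega].$$

Take $\beta=\beta_0b_\omega/d_\omega$, multiply by $d_\omega$ and sum over labels. Optimizing $\beta_0$ bounds (A.6) by $\sqrt{2\mathcal E\mathcal D}$. Now apply (A.9), with $\alpha$ close to one and $\nu$ large. □

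*Proof of Theorem 1.* Let $\sigma^2=\max\{1,\lambda\}$ and $H=\log M$. Use the labels $\Omega=\mathcal X$, with

$$u_x=\varphi(x)/\sigma,\qquad d_x=\sigma,\qquad b_x=\frac N{14(1+H)}.$$

One value query implements a probe, after centering, rescaling and adding noise if necessary. The Shannon entropy of $\bar q$ is at most $H$, so the budget condition of Proposition 1 holds. It also bounds $\sum_x\operatorname{Ent}(q_x)$, so $\mathcal E\le14\sigma^2H(1+H)/N$.

Since $q'$ and $q$ have the same law, (1) shows that their risks differ by $\eta(\mathcal P(q)-\mathcal P(q'))$. Apply Proposition 1 and use $\sqrt{28}<6$. Two applications of (A.1) contribute the term $4\rho$. □

### A.3 Relative error from exact values

Absorb $\eta$ into $f$, so that the inverse temperature is one. Put

$$d(x,x')=|\varphi(x)-\varphi(x')|\le2\eta,\qquad \tau=\frac\varepsilon4,\qquad \gamma=e^{-\ell}=\frac{\tau}{6(1+\eta)^2M^2},\qquad \kappa=\frac1{\sqrt{5\ell}}.$$

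Note that $\ell\ge3$. The next three results apply to the prior and to every later posterior, since conditioning only reduces variances. Write $p=S_1(f)$ and $\pi=S_1(m)$. Let $J=\mathbb ED_{\rm KL}(\pi\|p)$ be the current risk, and put $U=J+\tau$.

**Lemma 2 (Inflating the uncertainty).** *Let $\Psi(\alpha)=\mathbb EF(m+\alpha v)-F(m)$. Then $\Psi(1)=J$ and $\Psi(\sqrt{1+\kappa^2})\le\sqrt e\,U$.*

*Proof.* The first claim is the formula for the optimal risk. For the second, draw $x,x'$ independently from $S_1(m+\alpha v)$, given $v$. Gaussian integration by parts and direct differentiation give, respectively,

$$\Psi'(\alpha)=\frac\alpha2\,\mathbb E\,d(x,x')^2,\qquad \Psi''(\alpha)=\frac12\,\mathbb E\big(v(x)-v(x')\big)^2.$$

For a standard Gaussian $Z$, the inequality $y_+\le(4/e)e^{y/4}$ gives $\mathbb E(Z^2-4\ell)_+\le2.1\gamma$. Summing this tail bound over all pairs shows that

$$\Psi''(\alpha)\le\frac{4\ell}\alpha\Psi'(\alpha)+4.2\,\eta^2M^2\gamma\le\frac{4\ell}\alpha\Psi'(\alpha)+\tau.$$

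Multiply by $\alpha$ and integrate from zero to obtain $\alpha\Psi'\le(4\ell+1)\Psi+\tau\alpha^2/2$. The function $\tilde\Psi=\Psi+\tau\alpha^2$ therefore satisfies $\alpha\tilde\Psi'\le5\ell\tilde\Psi$. Hence $\tilde\Psi(\alpha)\le\alpha^{5\ell}U$ for $\alpha\ge1$, and $(1+\kappa^2)^{5\ell/2}\le\sqrt e$. □

**Lemma 3 (Size of the output change).** *Let $q$ be the posterior-mean Gibbs output of a linear policy, and let $\psi(y)=\min\{y,y^2\}$. Then*

$$\sum_x\operatorname{Ent}(q_x)\le2\ell U,\qquad B:=\mathbb E\sum_{x,x'}q_x\pi_{x'}\,\psi\big(\kappa d(x,x')\big)\le43\,U.$$

*Proof.* Let $J'\le J$ be the risk of $q$. The update of the posterior mean is centered, so $\mathbb ED_{\rm KL}(\pi\|q)=J-J'$.

The bound $\log\sqrt y\le\sqrt y-1$, applied separately for $y\le1$ and $y\ge1$, gives the standard comparison

$$y\log y-y+1\le\big(3+(\log y)_+\big)(\sqrt y-1)^2.$$

Put $c_x=\max\{\pi_x,\gamma\}$, so that $q_x/c_x\le e^\ell$. The expression $\mathbb E[q_x\log(q_x/c)-q_x+c]$ is minimized at $c=\mathbb Eq_x$, where it equals $\operatorname{Ent}(q_x)$. Therefore

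$$\operatorname{Ent}(q_x)\le(3+\ell)\,\mathbb E(\sqrt{q_x}-\sqrt{c_x})^2\le2\ell\big(\mathbb E(\sqrt{q_x}-\sqrt{\pi_x})^2+\gamma\big).$$

The first claim follows from $\sum_x(\sqrt{q_x}-\sqrt{\pi_x})^2\le D_{\rm KL}(\pi\|q)$ and $M\gamma\le\tau$.

For the second claim, let $\xi$ be an independent copy of $v$. Draw $(x,x')\sim q\otimes\pi$ and put $z=\frac15\min\{1,\kappa d(x,x')\}$. Choose $x$ with probability

$$\tfrac12\big(1+z\operatorname{sign}(\xi(x)-\xi(x'))\big),$$

and otherwise choose $x'$. Let $r$ be the law of the chosen state given $(f,q,\xi)$. Its average over $\xi$ is $\bar r=(q+\pi)/2$.

By data processing, $D_{\rm KL}(r\|\bar r)$ is at most the average divergence of the biased coin from a fair coin. That divergence is at most $z^2$. Convexity of KL then gives

$$\mathbb ED_{\rm KL}(r\|p)=\mathbb ED_{\rm KL}(\bar r\|p)+\mathbb ED_{\rm KL}(r\|\bar r)\le J+B/25.$$

Also,

$$\kappa\,\mathbb E\langle r,\xi\rangle=\frac\kappa2\,\mathbb E\big[z\,|\xi(x)-\xi(x')|\big]\ge\frac{0.398}5B.$$

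The Gibbs variational principle states that $F(f+\kappa\xi)\ge F(f)+\kappa\langle r,\xi\rangle-D_{\rm KL}(r\|p)$. Taking expectations and subtracting $F(m)$ gives

$$\Psi\big(\sqrt{1+\kappa^2}\big)\ge J+\frac{0.398}5B-J-\frac B{25}\ge\frac B{26}.$$

Lemma 2 now yields $B\le26\sqrt e\,U\le43U$. □

**Proposition 2 (One phase).** *Suppose a linear policy with $n$ measurements has risk $J'$. For every $N\ge1$, some policy with at most $2N$ exact values in expectation has risk at most*

$$J'+540\,\ell^{3/2}\sqrt{\frac{n\log(e(N+1))}N}\;(J+\tau).$$

*Proof.* We may assume that the linear policy returns its posterior-mean Gibbs measure $q$. Use as labels the pairs $\omega=(x,x')$ with $d_\omega=d(x,x')>0$, and set

$$u_\omega=\frac{\varphi(x)-\varphi(x')}{d_\omega},\qquad q_\omega=q_x\pi_{x'},\qquad b_\omega=K\psi(\kappa d_\omega),\qquad K=\frac N{616\,\ell U}.$$

Two exact values and artificial noise implement a probe. Since $\mathbb E\langle\pi,v\rangle=0$, the payoff equals $\mathbb E\langle q,v\rangle$. The simulation reproduces the law of the linear policy's innovations, so it also reproduces the law of $(q_x)_x$. By (1), the increase in risk equals the loss in payoff.

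Concavity gives $y\log(e/y)\le\ell y+\gamma$. By Lemma 3,

$$\sum_\omega\psi(\kappa d_\omega)\,\bar q_\omega\log\frac e{\bar q_\omega}\le\ell B+2\eta M^2\gamma\le44\,\ell U.\tag{A.10}$$

This verifies the budget condition of Proposition 1.

To bound $\mathcal E$, observe that

$$\frac{d_\omega^2}{b_\omega}=\frac{\max\{1,\kappa d_\omega\}}{K\kappa^2}\le\frac{5\ell}K\big(1+\psi(\kappa d_\omega)\big).$$

For the constant term, use $\operatorname{Ent}(q_\omega)=\pi_{x'}\operatorname{Ent}(q_x)$ and Lemma 3. For the other term, use $\operatorname{Ent}(q_\omega)\le\bar q_\omega\log(1/\bar q_\omega)$ and (A.10). This gives

$$\mathcal E\le\frac{5\ell}K(2\ell U+44\ell U)=\frac{141680\,\ell^3U^2}N.$$

Proposition 1 proves the claim, because $\sqrt{283360}<540$ and $U>0$ leave room for $\iota$. □

*Proof of Theorem 2.* Fix a linear policy for the finite model, realized by (A.3), with risk $J^*$. We run several phases. In each phase, apply Proposition 2 to the current posterior and to a fresh run of this same linear policy. The earlier data can only improve its optimal output, so its conditional risk $J'$ satisfies $\mathbb EJ'\le J^*$. The parameters $\alpha$ and $\nu$ can be chosen measurably in the history, as the first suitable members of fixed sequences.

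For any $\beta\in(0,1/2]$, a phase with $O(n\ell^3\beta^{-2}\log(n\ell/\beta))$ expected values thus gives

$$\mathbb EJ_{\rm new}\le J^*+\beta\,(\mathbb EJ_{\rm old}+\tau).$$

Jensen's inequality bounds the initial risk by $\eta^2/2$. After $\lceil2\ell\rceil$ phases with $\beta=1/2$, the expected risk is at most $2J^*+2\tau$. One further phase with $\beta=\theta/2$ reduces it to at most

$$(1+\theta)J^*+\tfrac32\tau\le(1+\theta)J^*+\varepsilon/2.$$

The total cost is as stated. Take the infimum over linear policies and return to the original domain by (A.1). This adds at most $(1+\theta)2\eta\rho+2\eta\rho\le\varepsilon/2$, for $\rho=\varepsilon/(12\eta)$. □

*Proof of Corollary 1.* Take $\varepsilon=n^{-a}$ and $\theta=(\log n)^{-1/2}$. Then $\ell=O(\log n)$. □

*Proof of Corollary 2.* The optimal simple regret for given data is $\mathbb E\max f-\mathbb E\max m'$. The maximum is $1$-Lipschitz, so (A.1) holds with error $2\rho$, where the mean of each cell is the supremum of $m$ over that cell.

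On $M$ states with uniform $\mu$, the difference $\max g-F(g)/\eta$ lies in $[0,\eta^{-1}\log M]$. Hence, for every way of collecting data, the optimal risks satisfy

$$|J/\eta-R|\le\eta^{-1}\log M.\tag{A.11}$$

For the first claim, let $\eta\to\infty$ in Theorem 1 on the finite model. For the second, take $\rho=\varepsilon/12$ and apply Theorem 2 on the finite model with additive error $1$ and $\eta=2(1+3\log M)/\varepsilon$. Discretization contributes at most $\varepsilon/2$ to the regret. The other additive terms total at most $(1+3\log M)/\eta=\varepsilon/2$. □

### A.4 Proof of the lower bound

Let $\mathcal X$ be the leaves of a binary tree of depth $D$. Give the edges independent $\mathcal N(0,1/D)$ weights, and let $G(x)$ be the sum along the path to $x$. Let $\xi_x$ be independent standard Gaussians, and define

$$f(x)=\frac{G(x)+\xi_x}{\sqrt2}.$$

**A linear policy.** Starting at the root, measure the difference between the two outgoing edge weights and follow the heavier edge. This uses $D$ measurements. The expected maximum of two independent standard Gaussians exceeds $0.564$, so the final leaf has expected reward at least $0.398\sqrt D$. Also, $\mathbb E\max f\le\sqrt{2D\log2}\le1.178\sqrt D$.

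**Value policies.** Consider a policy with at most $N$ expected queries and output $\hat x$. We may assume that it never repeats a query. Divide the levels into $K$ equal blocks, where $K$ is a power of two.

Fix block $j$ and reveal all edge weights outside it. For each node $z$ at the top of the block, let $g_z$ be the standardized vector of the block's edge weights below $z$. A query below $z$ observes $\phi^\top g_z+\xi_x$, where $|\phi|^2=1/K$ and $\xi_x$ is fresh noise. Write the posterior of $g_z$ as $\mathcal N(h_z,I-P_z)$.

For each fixed vector $y$, the process $\exp(y^\top h_z-y^\top P_zy/2)$ is a martingale. Averaging over $y\sim\mathcal N(0,I)$ gives the martingale

$$Y_z=\det(I+P_z)^{-1/2}\exp\Big(\tfrac12h_z^\top(I+P_z)^{-1}h_z\Big)\ge\exp\Big(\tfrac14|h_z|^2-\tfrac12\operatorname{tr}P_z\Big).$$

It equals one until a leaf below $z$ is queried. Since $\mathbb E\sum_z(Y_z-1)=0$, the expected sum of $Y_z$ over visited nodes is at most $N$. The ancestor $\hat z$ of $\hat x$ therefore satisfies $\mathbb EY_{\hat z}\le1+N$. Jensen's inequality gives

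$$\mathbb E|h_{\hat z}|^2\le4\log(1+N)+2\,\mathbb E\operatorname{tr}P_{\hat z}.$$

Let $N_j$ count the queries whose paths leave the path of $\hat x$ inside block $j$. All other queries below $\hat z$ share one vector $\phi$, and by themselves they reduce the trace of the covariance by at most one. Adding any further query reduces it by at most $1/K$. Hence $\operatorname{tr}P_{\hat z}\le1+N_j/K$.

Block $j$ contributes at most $K^{-1/2}\mathbb E|h_{\hat z}|$ to $\mathbb EG(\hat x)$. Each query leaves the output path at most once, so $\sum_j\mathbb EN_j\le N$. Cauchy–Schwarz now gives

$$\mathbb EG(\hat x)\le\sqrt{K\big(2+4\log(1+N)\big)+2N/K}.\tag{A.12}$$

To bound the leaf term, reveal all edge weights. The posterior mean of $\xi_{\hat x}$ is then either zero or one of the observed $\xi_x$. By Wald's identity, its moment-generating function at $y>0$ is at most $(1+N)e^{y^2/2}$. Thus

$$\mathbb E\xi_{\hat x}\le\sqrt{2\log(1+N)}.\tag{A.13}$$

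Choose $K$ within a factor two of $c_1D/\log D$, and let $N=cD^2/\log D$. Taking first $c_1$ and then $c$ sufficiently small, (A.12) and (A.13) give $\mathbb Ef(\hat x)\le0.09\sqrt D$ for all large $D$.

**Conclusion.** We have shown that

$$R^{\rm lin}(D)\le0.78\sqrt D,\qquad R_0^{\rm val}(N)\ge R^{\rm lin}(D)+0.308\sqrt D.$$

For $\eta\ge30\sqrt D$, the error in (A.11) is below $0.024\sqrt D$. Applying (A.11) to both classes of policies proves Theorem 3. □
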